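# A SHORT PROOF OF THE MAXIMIN–MINIMAX SEPARATION FOR GAUSSIAN DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of *Test-Time Adaptation and Adversarial Robustness* separates two threat models on Gaussian data. Every minimax defender has error at least $\frac12(1-d^{-1})$, while an attack-agnostic maximin defender has error at most $e^{-cK}$. We give a short proof of both bounds over the whole original parameter range, quoting only three standard tail inequalities. The lower bound comes from a reflection symmetry, and the upper bound from one inequality for the sample mean. The statement needs one correction. The original proof tacitly assumes that the attacker does not see a block of $Kn_0$ training examples, although the original definition reveals the entire training set. We make the same assumption, explicitly, and prove that the theorem is false without it.

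## 1 INTRODUCTION

A test-time adaptation algorithm $\Gamma$ chooses its classifier $\widetilde F=\Gamma(F,D,U)$ from a pretrained model $F$, training data $D$, and the unlabeled inputs $U$ that it must classify. An attacker who perturbs $U$ therefore has to move before the classifier exists. Anonymous (n.d.), called *the source paper* below, names this the *maximin* threat model and contrasts it with the usual *minimax* model, in which the attacker moves last. Its Theorem 1 separates the two on a Gaussian mixture with a single test point.

The original proof quotes its lower bound from Schmidt et al. (2018). For the upper bound, it tilts a pretrained linear classifier in two opposite directions, one for each possible label of the test point, and selects between them by a margin test on held-out data. The analysis takes three lemmas and two claims, including an estimate imported from Carmon et al. (2019). This note asks *how much of that construction the separation needs*.

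For the upper bound, only the held-out data are needed. Their signed average equals the true mean plus Gaussian noise that is independent of the attacked point. The margin on that point is therefore at least $d/2$, up to two scalar Gaussian terms. The pretrained model, the two tilted classifiers and the margin test all disappear.

We prove the lower bound directly. The attacker removes the component of the true mean that lies along the sample mean. Given the training data, the remaining component is as likely to have one sign as the other, so the attacked point says nothing about its label. This argument respects the theorem's constraint $\|\mu\|_2^2=d$, which the Gaussian prior of Schmidt et al. meets only approximately.

Finally, we show that an attacker who reads *all* of $D$ defeats every maximin defender. The literal wording of the source theorem thus admits no proof. What we prove is the theorem under the independence assumption that its original proof also uses, with no loss in either bound or in the range of parameters.

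Section 2 fixes the data model, Section 3 describes the games, and Section 4 states the results. Section 5 raises further questions. Related work and the complete proofs are in the appendices.

## 2 PRELIMINARIES

A model is a map $F:\mathbb R^d\to\{\pm1\}$, and $L(F,V)$ is the fraction of a labeled set $V$ that it misclassifies. Logarithms are natural, $d\ge2$, and $\operatorname{sgn}(0)=1$. Algorithms are measurable and may be randomized.

**Gaussian data.** Fix an integer $n_0>0$ and $\epsilon\in(0,1/2)$, and put
$$S=\{\mu\in\mathbb R^d:\|\mu\|_2^2=d\},\qquad \sigma^2=\sqrt{dn_0}.$$
For $\mu\in S$, an *example* is a pair $(x,y)$ with $x=y\mu+\sigma\zeta$, where $y$ is a uniform sign and $\zeta\sim\mathcal N(0,I)$ is independent of $y$. The training set $D=\{(x_i,y_i)\}_{i=1}^n$ and all other examples are drawn independently given $\mu$.

**Attacks and defenders.** An attack replaces $x$ by $x'=x+\nu$ with $\|\nu\|_\infty\le\epsilon$ and keeps the label. A defender consists of a training algorithm $\mathcal T$ and an adaptation algorithm $\Gamma$, neither of which is told $\mu$. It is *attack-agnostic* if it does not optimize against the perturbation type. Our defender uses neither $\epsilon$ nor the norm of the attack.

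## 3 THREAT MODELS

We need the games of the source paper only for a single domain and one-point test sets.

**Definition 1 (Maximin model).** *The defender computes $F=\mathcal T(D)$. An attacker turns a fresh example $V=\{(x,y)\}$ into $\widetilde V=\{(x',y)\}$ and submits $U=\{x'\}$. The defender answers with $\widetilde F=\Gamma(F,D,U)$ and pays $L(\widetilde F,\widetilde V)$.*

**Definition 2 (Semi-supervised minimax model).** *The model $\widetilde F$ is produced as in Definition 1, against an attacker $\mathcal A_0$. A second attacker $\mathcal A_1$ then sees $\widetilde F$ and turns another fresh example $V'$ into $\widetilde{V'}$. The defender pays $L(\widetilde F,\widetilde{V'})$.*

**What the attacker sees.** Let $K$ be the constant in Theorem 1 below, and let $D_1$ consist of the first $m=\lceil Kn_0\rceil$ training examples. We say that $D_1$ is *held out* if the attacker does not receive it. The attacker may still know $\mu$, $\mathcal T$, $\Gamma$, $F$, $V$ and $D\setminus D_1$, and has unlimited computing power.

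The source paper's definition gives all of $D$ to the attacker, but its proof treats $D_1$ as held out. Its Lemma 2 applies Hoeffding's inequality on $D_1$ to two classifiers built from $x'$, a step that presumes $x'$ is independent of $D_1$.

**The unknown mean.** The lower bound must be read as an average or a worst case over $\mu$, as it is in Schmidt et al. (2018). A defender tailored to one fixed $\mu$ could output the robust classifier $\operatorname{sgn}\langle\mu,\cdot\rangle$ in either game.

## 4 SEPARATING MAXIMIN AND MINIMAX

### 4.1 The separation

**Theorem 1 (Separation).** *Let $K\ge500$, and suppose that*
$$n_0\ge K,\qquad \sqrt{d/n_0}\ge\frac{32K\log d}{\epsilon^2},\qquad 2Kn_0\le n\le n_0\cdot\frac{\epsilon^2\sqrt{d/n_0}}{16\log d}.\tag{1}$$

*(1) In the semi-supervised minimax model, every defender $(\mathcal T,\Gamma)$ can be attacked so that*
$$\mathbb E\,L(\widetilde F,\widetilde{V'})\ge\tfrac12(1-d^{-1})$$
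*for $\mu$ uniform on $S$, and hence for some fixed $\mu\in S$. The attackers need no access to $D$.*

*(2) In the maximin model with $D_1$ held out, there is an attack-agnostic defender such that, for every $\mu\in S$ and every attacker,*
$$\mathbb E\,L(\widetilde F,\widetilde V)\le e^{-K/100}.$$

The three conditions on $n_0$, $d$ and $n$ are exactly those of the source paper. The first part holds whether or not $D_1$ is held out, so the two games are separated under the same rule of access to the data. The proof is in Appendix B.

### 4.2 Held-out data are necessary

**Proposition 1 (No separation under full access).** *Under the hypotheses of Theorem 1, there is a maximin attacker that reads only $D$ and $V$ and forces*
$$\mathbb E\,L(\widetilde F,\widetilde V)\ge\tfrac12(1-d^{-1})$$
*on every defender, for $\mu$ uniform on $S$. This includes defenders with private randomness.*

Thus no choice of algorithm or of $c>0$ gives error $e^{-cK}$ for all large $K$ once the attacker reads all of $D$. The proof is in Appendix C.

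## 5 FUTURE DIRECTIONS

Our defender never looks at $U$. In this instance, moving second helps because the classifier can depend on data that the attacker has not seen. Two questions remain.

- *How large a batch can replace secrecy?* Proposition 1 concerns one test point. With $D$ public, how many attacked test points does a defender need to reach small error in this Gaussian model?
- *How long does a held-out sample last?* Predictions leak information about $D_1$. How many can be released to an adaptive attacker before the guarantee fails?

## REFERENCES

Anonymous. Test-time adaptation and adversarial robustness. Manuscript under double-blind review, n.d.

Keith Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, MSRI Publications 31, pp. 1–58, 1997.

Arjun Nitin Bhagoji, Daniel Cullina, and Prateek Mittal. Lower bounds on adversarial robustness from optimal transport. In *NeurIPS*, 2019. arXiv:1909.12272.

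Yair Carmon, Aditi Raghunathan, Ludwig Schmidt, Percy Liang, and John C. Duchi. Unlabeled data improves adversarial robustness. In *NeurIPS*, 2019. arXiv:1905.13736.

Jiefeng Chen, Yang Guo, Xi Wu, Tianqi Li, Qicheng Lao, Yingyu Liang, and Somesh Jha. Towards adversarial robustness via transductive learning. arXiv:2106.08387, 2021.

Béatrice Laurent and Pascal Massart. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 28(5):1302–1338, 2000.

Omar Montasser, Steve Hanneke, and Nathan Srebro. Transductive robust learning guarantees. arXiv:2110.10602, 2021.

Ludwig Schmidt, Shibani Santurkar, Dimitris Tsipras, Kunal Talwar, and Aleksander Mądry. Adversarially robust generalization requires more data. In *NeurIPS*, 2018. arXiv:1804.11285.

## A RELATED WORK

**Robust learning of Gaussians.** The strategy of our lower bound is due to Schmidt et al. (2018): condition on the sample, then shift both classes onto a common distribution by a perturbation that does not depend on the classifier. They take $\mu\sim\mathcal N(0,I)$ and compute the Gaussian posterior. We replace that computation by a reflection, which works on the sphere $S$. Bhagoji et al. (2019) sharpen the Gaussian-prior analysis using optimal transport. Our classifier is the standard sample-mean classifier studied by Schmidt et al. and by Carmon et al. (2019). The observation here is that its accuracy survives any admissible perturbation chosen independently of its sample.

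**Transductive robustness.** The two games, the theorem and the block $D_1$ come from the source paper. Chen et al. (2021) state a related separation for a suitably chosen problem instance. We have not examined the proof in their appendix and make no claim about it. Montasser et al. (2021) observe that a one-point transductive learner facing a fully informed attacker yields an inductive learner with the same robust risk. Proposition 1 combines their reduction with a classifier-independent attack, which also handles private randomness.

## B PROOF OF THEOREM 1

There is one lemma for each part. The tail bounds (T1)–(T3) are stated in Section B.1.

We first record three consequences of the hypotheses:
$$\frac d{\sigma^2}\ge128K\log d,\qquad \sigma^2\ge K,\qquad \tau^2:=\frac{\sigma^2}{n+1}\ge\frac{15\log d}{\epsilon^2}.\tag{2}$$
The first holds because $d/\sigma^2=\sqrt{d/n_0}$ and $\epsilon<1/2$. It gives $d\ge n_0$, so $\sigma^2\ge n_0\ge K$. The third follows from $n\le\epsilon^2\sigma^2/(16\log d)$ and $n+1\le\frac{16}{15}n$. In particular, $d\ge128K\log d$.

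**Lemma 1 (For part (1)).** *Let $\mu$ be uniform on $S$, let $W=\{(x_i,y_i)\}_{i=1}^{n+1}$ be a sample, and let $(x,y)$ be a further example. There is a perturbation $\nu=\nu(\mu,W,y)$ with $\|\nu\|_\infty\le\epsilon$ such that, for every $\{\pm1\}$-valued function $h$ and every independent random seed $\omega$,*
$$\mathbb P\big[h(W,\omega,x+\nu)\ne y\big]\ge\tfrac12(1-d^{-1}).$$

*Proof.* The signed sample mean is
$$s=\frac1{n+1}\sum_{i=1}^{n+1}y_ix_i=\mu+\tau g,$$
where $g\sim\mathcal N(0,I)$ is independent of $\mu$. Put $u=s/\|s\|_2$, and split $\mu=p+q$ with $p=\langle\mu,u\rangle u$ and $q\perp u$. Take $\nu=-yp$ if $\|p\|_\infty\le\epsilon$, and $\nu=0$ otherwise.

*Removing $p$ hides the label.* Since $\|\mu\|_2$ is constant, the density of $\mu$ on $S$ given $W$ is proportional to
$$\exp\Big(-\frac1{2\sigma^2}\sum_i\|y_ix_i-\mu\|_2^2\Big)\ \propto\ \exp\big(\langle\mu,s\rangle/\tau^2\big).$$
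The orthogonal map $2uu^\top-I$ preserves this density and sends $p+q$ to $p-q$. Hence $(W,p,q)$ and $(W,p,-q)$ have the same law.

Now $x-yp=yq+\sigma\zeta$, and $y,\zeta,\omega$ are independent of one another and of $(W,p,q)$. So $(W,\omega,p,x-yp)$ has the same law given $y=1$ as given $y=-1$. In other words, it is independent of the uniform sign $y$. Therefore
$$\mathbb P[h(W,\omega,x+\nu)\ne y]\ \ge\ \mathbb P\big[\|p\|_\infty\le\epsilon,\ h(W,\omega,x-yp)\ne y\big]\ =\ \tfrac12\,\mathbb P[\|p\|_\infty\le\epsilon].\tag{3}$$

*The vector $p$ is small.* Each of the following bounds fails with probability at most $2d^{-2}$.

- $|\langle\mu,s\rangle|\le\frac54d$. Indeed $\langle\mu,s\rangle\sim\mathcal N(d,\tau^2d)$, so (T1) bounds the failure probability by $2e^{-d/(32\tau^2)}$, and $d/\tau^2\ge d/\sigma^2\ge64\log d$.
- $\|s\|_2^2\ge\frac58\tau^2d$. The component of $s$ orthogonal to $\mu$ has squared length distributed as $\tau^2\chi^2_{d-1}$, so (T2) bounds the failure probability by $e^{-d/64}\le d^{-2}$.
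- $\|u\|_\infty^2\le6(\log d)/d$. The law of $s$ is rotation invariant, so $u$ is a uniform unit vector. By (T3), each coordinate violates the bound with probability at most $2d^{-3}$.

With probability at least $1-6d^{-2}\ge1-d^{-1}$ all three hold, and then (2) gives
$$\|p\|_\infty^2=\frac{\langle\mu,s\rangle^2}{\|s\|_2^2}\,\|u\|_\infty^2\le\frac{5d}{2\tau^2}\cdot\frac{6\log d}{d}=\frac{15\log d}{\tau^2}\le\epsilon^2.$$
Substituting into (3) proves the lemma. □

To obtain part (1), let $\mathcal A_0$ leave $V$ unchanged, and let $\mathcal A_1$ return a point of the $\epsilon$-ball that $\widetilde F$ misclassifies whenever there is one. Apply Lemma 1 with $W=D\cup V$, with $V'=\{(x,y)\}$, with $\omega$ the defender's randomness, and with $h(W,\omega,\cdot)=\widetilde F$. The attacker $\mathcal A_1$ succeeds whenever $\widetilde F(x+\nu)\ne y$, which proves the bound.

**The algorithms $(\mathcal T,\Gamma)$.** Let $\mathcal T$ output a constant model, and let $\Gamma$ output
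$$\widetilde F=\operatorname{sgn}\langle\theta,\cdot\rangle,\qquad \theta=\frac1m\sum_{i=1}^my_ix_i.$$
This is well defined because $m=\lceil Kn_0\rceil\le n$.

**Lemma 2 (Part (2)).** *If $D_1$ is held out, then $\mathbb P[\widetilde F(x')\ne y]\le e^{-K/100}$ for every $\mu\in S$ and every attacker.*

*Proof.* Fix $\mu$, and write
$$\theta=\mu+\frac{\sigma}{\sqrt m}\,g,\qquad z=yx'=\mu+y\nu+\sigma y\zeta.$$
Here $\|\nu\|_2\le\epsilon\sqrt d\le\frac12\sqrt d$. The vector $g\sim\mathcal N(0,I)$ is a function of $D_1$, so it is independent of $z$. The prediction is correct if $\langle\theta,z\rangle>0$.

Set $A=\langle\mu,y\zeta\rangle/\sqrt d$ and $B=\langle g,z/\|z\|_2\rangle$, using a fixed unit vector in place of $z/\|z\|_2$ if $z=0$. Both are standard normal, the second by conditioning on $z$. Since $\langle\mu,\mu+y\nu\rangle\ge d/2$,
$$\langle\theta,z\rangle\ \ge\ \frac d2-\sigma\sqrt d\,|A|-\frac{\sigma\|z\|_2}{\sqrt m}\,|B|.\tag{4}$$

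By (2), the coefficient of $|A|$ is at most $d/\sqrt K$. Suppose that $\|\zeta\|_2\le\frac32\sqrt d$. As $\sigma\ge3$, we have $\|z\|_2\le\frac32(1+\sigma)\sqrt d\le2\sigma\sqrt d$. The coefficient of $|B|$ is then at most $2\sigma^2\sqrt{d/(Kn_0)}=2d/\sqrt K$. So the right side of (4) is positive if, in addition, $|A|,|B|<\sqrt K/6$. By (T1) and (T2),
$$\mathbb P[\widetilde F(x')\ne y]\le4e^{-K/72}+e^{-d/64}\le5e^{-K/72}\le e^{-K/100},$$
where we used $d\ge K\ge500$. □

This completes the proof of Theorem 1.

### B.1 Tools

**(T1)** If $A\sim\mathcal N(0,1)$ and $t\ge0$, then $\mathbb P[|A|\ge t]\le2e^{-t^2/2}$.

**(T2)** (Laurent & Massart, 2000, Lemma 1.) For $t>0$, each of the events $\chi_k^2\le k-2\sqrt{kt}$ and $\chi_k^2\ge k+2\sqrt{kt}+2t$ has probability at most $e^{-t}$. Taking $t=d/64$ with $d\ge8$ gives
$$\mathbb P\big[\chi^2_{d-1}<\tfrac58d\big]\le e^{-d/64},\qquad \mathbb P\big[\chi^2_d>\tfrac94d\big]\le e^{-d/64}.$$

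**(T3)** (Ball, 1997, Lemma 2.2.) If $u$ is a uniform unit vector in $\mathbb R^d$ and $0\le t<1$, then $\mathbb P[|u_j|\ge t]\le2e^{-dt^2/2}$ for each $j$.

## C PROOF OF PROPOSITION 1

Let $W$ consist of $D$ and one auxiliary example, let $V=\{(x,y)\}$, and let $\omega$ be the defender's randomness. Define
$$h(W,\omega,v)=\big(\Gamma(\mathcal T(D),D,\{v\})\big)(v),$$
the label that the defender assigns when the submitted point is $v$. By Lemma 1, submitting $x+\nu$ causes an error with probability at least $\frac12(1-d^{-1})$.

The attacker knows neither $\mu$ nor the auxiliary example. It therefore draws $\nu'$ from the conditional law of $\nu$ given $(D,x,y)$, and submits $x+\nu'$. This law does not depend on the defender, and $\|\nu'\|_\infty\le\epsilon$. Since $\omega$ is independent of the other variables, $(D,x,y,\nu',\omega)$ has the same law as $(D,x,y,\nu,\omega)$. The function $h$ depends on $W$ only through $D$, so the error probability is unchanged. □
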